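# Consistency and Failure of the Deep Mixed Residual Method for Fully Nonlinear Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep mixed residual method replaces the gradient of the solution by a second network, the flux. We determine for which smooth elliptic equations $F(D^2u)=0$ it is consistent, meaning that limits of pairs with vanishing loss solve the equation. Allowing every smooth nondegenerate scalar residual, we prove that the method can be made consistent if and only if the equation is linear. It can be made consistent for uniformly Lipschitz fluxes if and only if the equation is of Monge–Ampère type.

The failure reaches global minimizers. Take any nonlinear equation in this class and any smooth, strictly convex, non-ellipsoidal domain in dimension $d\ge3$. For suitable data with a smooth solution, all minimizers over two-layer networks approach a non-solution when the flux network is much larger than the solution network and the sample is large.

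Bounding the coefficients restores convergence. On smooth domains, for smooth, everywhere elliptic $F$ and Barron solutions, the expected squared $H^1$ error is $O(m^{-1/2}+n^{-1/4})$ with width $m$ and $n$ samples, the constant depending on the dimension. The bound on the flux may grow like $o(1/\text{loss})$, and this threshold is sharp unless the equation is of Monge–Ampère type.

## 1. Introduction

Neural networks provide mesh-free trial functions for partial differential equations (PDEs). The deep Galerkin method (DGM) [22] and physics-informed networks [21] insert a network $\phi$ into the equation and minimize the squared residual. The deep mixed residual method [6, 16] avoids second derivatives by training a vector-valued network $\psi$ to stand for $\nabla u$. For the problem
$$F(D^2u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1.1}$$
its expected loss is
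$$L(\phi,\psi)=\|\nabla\phi-\psi\|_{L^2(\Omega)}^2+\lambda_1\|F(\nabla\psi)-f\|_{L^2(\Omega)}^2+\lambda_2\|\phi-g\|_{L^2(\partial\Omega)}^2,\qquad \lambda_1,\lambda_2>0. \tag{1.2}$$
Lyu, Zhang, Chen and Chen [16] proposed it as a general-purpose method, and used (1.2) for both the Poisson and the Monge–Ampère equation.

Li, Tai, Yang and Zhu [15] gave an a priori analysis for two linear model problems. They bounded the error by an approximation error and a quadrature error, and obtained the rate $m^{-1/2}+n^{-1/4}$ for the Dirichlet problem on a cube. Other linear problems are treated in [1, 3, 11, 20], and monotone nonlinearities in [7]. These works rest on the principle that a small loss forces a small error. We ask for which elliptic equations this principle is true.

The difficulty is that (1.2) compares $\psi$ with a gradient only in $L^2$, while $F$ is applied to $\nabla\psi$. For example, let $d=2$, let $\ell>0$ be periodic, and put
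$$\psi(x)=\Big(\ell(kx_2)\,x_1,\ \int_0^{x_2}\frac{dt}{\ell(kt)}\Big).$$
Then $\det\nabla\psi\equiv1$. Suppose that $\ell=1$ except on a short part of each period, where it is so small that $1/\ell$ has mean $2$. For large $k$, $\psi$ is close in $L^2$ to the gradient of $v=x_1^2/2+x_2^2$, although $\det D^2v=2$. We show that every smooth nonlinear elliptic equation for the Hessian has a defect of this kind.

**Main contribution:**

1. We classify the smooth elliptic equations $F(D^2u)=0$ for which some smooth nondegenerate scalar residual makes the method consistent. They are exactly the linear equations. For uniformly Lipschitz fluxes they are exactly the equations of Monge–Ampère type (Theorem 2.3).
2. For every nonlinear equation in this class, we give data with a smooth solution for which all global minimizers approach a wrong function, while the approximation and quadrature errors tend to zero. This needs $d\ge3$, a smooth strictly convex domain other than an ellipsoid, and a much larger network for $\psi$ than for $\phi$ (Theorem 2.4).
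3. With fixed coefficient bounds, we extend the Dirichlet rate of [15] to every smooth, everywhere elliptic $F$, for Barron solutions on smooth domains. No convexity or Cordes condition is needed, and the whole Hessian is recovered (Theorem 2.5). We also find how fast the bound on the flux may grow (Theorem 2.6).
4. For smooth elliptic residuals $a(\psi):\nabla\psi$ in $d\ge3$, consistency for bounded fluxes is equivalent to divergence form up to a positive factor. For $-\Delta u+|\nabla u|^q=f$, which has the general form displayed in [15], the critical exponent is $q=2$ (Section 5).

We know of no earlier convergence or non-convergence theorem for (1.2) on fully nonlinear equations. The closest numerical analysis is the finite element work [9, 14], which assumes a Cordes condition and also controls the curl of the flux. Losses with a curl term lie outside our classification. The papers [8, 23] study critical points and $L^p$ stability of residuals of a single function. Our obstruction comes from the second network, and it can persist when all residuals are measured in $L^\infty$.

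Several tools are borrowed. Laminates and the weak continuity of minors come from the calculus of variations [2, 19]. The example above is akin to the $L^p$ approximation of maps by volume-preserving ones [5]. Lemma 3.3 is a form of Boillat's theorem that completely exceptional equations are Monge–Ampère equations [4, 12]. The approximation and quadrature estimates follow [15]. Our results concern the loss and its minimizers, and make no claim about a particular optimizer.

Section 2 states the main theorems. Section 3 proves the classification, and Section 4 treats two-layer networks. Section 5 covers quasilinear and semilinear equations.

## 2. Preliminaries

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $C^\infty$ boundary. We write $\mathbb M$ for the real $d\times d$ matrices and $\mathbb S$ for the symmetric ones. We set $A:M=\sum A_{ij}M_{ij}$, $a\otimes\xi=a\xi^{\mathsf T}$ and $(\nabla\psi)_{ij}=\partial_j\psi_i$. A function $F\in C^\infty(\mathbb M)$ is *elliptic at* $S\in\mathbb S$ if $\xi\cdot DF(S)\xi>0$ for all $\xi\neq0$.

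### 2.1. Barron space and two-layer neural networks

Let $\sigma(z)=\max\{z,0\}^2$ be the ReQU activation, and define
$$V^m_R=\Big\{c+\sum_{i=1}^m a_i\sigma(\omega_i\cdot x+b_i):\ |c|+\sum_i|a_i|\le R,\ |\omega_i|\le1,\ |b_i|\le1\Big\},\qquad W^m_B=(V^m_B)^d.$$
Put $V_R=\bigcup_mV_R^m$ and $W_B=\bigcup_m W^m_B$. A *network* is an element of one of these sets. Each $V^m_R$ is compact in $C^1(\overline\Omega)$.

Since $z^2=\sigma(z)+\sigma(-z)$, every polynomial of degree at most two is a network. Networks are dense in $C^1(\overline\Omega)$, because quadratic splines approximate ridge polynomials in $C^1$ and ridge polynomials span all polynomials.

The Barron space $\mathcal B^4$ consists of the restrictions to $\Omega$ of functions $\int e^{i\omega\cdot x}\tilde u(\omega)\,d\omega$ with $\int(1+|\omega|_1)^4|\tilde u|\,d\omega<\infty$. The norm is the infimum of the last integral. We have $C^\infty(\overline\Omega)\subset\mathcal B^4\subset C^4(\overline\Omega)$.

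We use the approximation theorem of [15, Section 4.1], after rescaling $\Omega$ into the unit cube; see also [13]. If $u\in\mathcal B^4$ and $R,B\ge C_\Omega\|u\|_{\mathcal B^4}$, then
$$\min_{\phi\in V_R^m}\|\phi-u\|_{H^1}^2+\min_{\psi\in W^m_B}\|\psi-\nabla u\|_{H^1}^2\le \frac{C\|u\|_{\mathcal B^4}^2}{m}. \tag{2.1}$$

### 2.2. Deep mixed residual methods for fully nonlinear PDEs

The empirical loss $L_n$ is the unbiased Monte Carlo version of (1.2), with $n$ independent uniform points in $\Omega$ and $n$ on $\partial\Omega$. Its global minimizers are denoted by $(\hat\phi,\hat\psi)$.

The equation does not determine $F$. One may multiply $F$ by a positive function or change it on nonsymmetric matrices, and either change alters the method. We therefore separate the equation from its residual.

**Definition 2.1.** An *elliptic equation* is a condition $D^2u\in\Sigma$, where $\Sigma\subset\mathbb S$ is a connected smooth embedded hypersurface, closed as a subset, whose normal at each point is a definite matrix. A *residual* for $\Sigma$ is any $F\in C^\infty(\mathbb M)$ that vanishes on $\Sigma$ and is elliptic at each point of $\Sigma$.

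Let $\mathcal M$ be the span of the constant $1$ and all minors of a matrix. The equation is *linear* if $\Sigma$ is an affine hyperplane. It is *of Monge–Ampère type* if some $P\in\mathcal M$ vanishes on $\Sigma$ but not on all of $\mathbb S$.

The zero set in $\mathbb S$ of any smooth uniformly elliptic operator is such a hypersurface. The admissible branches of $\det D^2u=1$ and of the $k$-Hessian equations with right-hand side $1$ are of Monge–Ampère type. Near any point of $\Sigma$, the zero set in $\mathbb S$ of a residual coincides with $\Sigma$, by the implicit function theorem.

**Definition 2.2.** A residual $F$ is *consistent* if, for $v\in C^{1,1}(\overline\Omega)$ and $\psi_j\in C^1(\overline\Omega;\mathbb R^d)$, the conditions
$$\psi_j\to\nabla v\quad\text{and}\quad F(\nabla\psi_j)\to0\qquad\text{in }L^2(\Omega) \tag{2.2}$$
imply $F(D^2v)=0$ almost everywhere. It is *Lipschitz-consistent* if this implication holds whenever $\sup_j\|\nabla\psi_j\|_\infty<\infty$.

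A matrix $M\in\mathbb S$ with $F(M)\ne0$ is *spurious* if (2.2) holds for $v_M(x)=\frac12x\cdot Mx$ and some sequence $\psi_j$. It is *Lipschitz-spurious* if the $\nabla\psi_j$ can be taken uniformly bounded.

By density, the $\psi_j$ may be taken to be networks. A spurious matrix thus gives networks with $L(v_M,\psi_j)\to0$ for the data $f=0$, $g=v_M$, although $v_M$ violates the equation at every point.

### 2.3. Main results

**Theorem 2.3 (classification).** *Let $\Sigma$ be an elliptic equation.*

*(a) $\Sigma$ has a consistent residual if and only if it is linear.*

*(b) $\Sigma$ has a Lipschitz-consistent residual if and only if it is of Monge–Ampère type.*

*If $\Sigma$ is not linear, then for every residual the spurious matrices accumulate at a point of $\Sigma$. If $\Sigma$ is not of Monge–Ampère type, the same holds for the Lipschitz-spurious matrices.*

**Theorem 2.4 (minimizers have the wrong limit).** *Let $d\ge3$, and let $\Omega$ be strictly convex and not an ellipsoid. Let $F$ be any residual for a nonlinear elliptic equation $\Sigma$. There exist a quadratic polynomial $v$ with $F(D^2v)\neq0$ and a function $u\in C^\infty(\overline\Omega)$ with $D^2u\in\Sigma$ and $u=v$ on $\partial\Omega$, such that the following holds for $f=0$, $g=v$.*

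*For all $\lambda_1,\lambda_2>0$ and all $m,R$ large enough that $v\in V_R^m$, almost surely*
$$\lim_{m',B\to\infty}\ \limsup_{n\to\infty}\ \sup\|\hat\phi-v\|_{C^1(\overline\Omega)}=0. \tag{2.3}$$
*The supremum is over all global minimizers of $L_n$ on $V^m_R\times W^{m'}_B$.*

Fixing a large $R$ and taking a diagonal sequence, we obtain $m,m',B,n\to\infty$ along which the approximation error (2.1) tends to zero and the uniform quadrature error tends to zero in probability. Yet all minimizers converge in probability to $v\ne u$. So these two errors alone do not control the error of the method.

The classes in [15] carry a fixed bound on the coefficients. The next theorem shows that such a bound also makes the nonlinear method stable.

**Theorem 2.5 (a priori estimate).** *Let $F\in C^\infty(\mathbb M)$ be elliptic at every point of $\mathbb S$, and let $u\in\mathcal B^4$ solve (1.1). Fix $R,B\ge C_\Omega\|u\|_{\mathcal B^4}$. For all $m,n$, the minimizers of $L_n$ on $V_R^m\times W_B^m$ satisfy*
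$$\mathbb E\Big[\|\hat\phi-u\|_{H^1}^2+\|\hat\psi-\nabla u\|_{H^1}^2\Big]\le C\big(m^{-1/2}+n^{-1/4}\big).$$
*The constant depends on $d,\Omega,F,u,\lambda_1,\lambda_2,R$ and $B$.*

**Theorem 2.6 (sharp growth of the flux bound).**

*(a) Let $F$ and $u$ be as in Theorem 2.5. Let $\phi_j\in V_R$ with $R$ fixed, and let $\psi_j\in W_{B_j}$ with $B_j\ge1$. If $B_jL(\phi_j,\psi_j)\to0$, then $\phi_j\to u$ in $C^1(\overline\Omega)$ and in $H^2(\Omega)$.*

*(b) Let $F$ be any residual for an elliptic equation that is not of Monge–Ampère type. There is a quadratic polynomial $v$ with $F(D^2v)\ne0$ such that (1.1) with $f=0$, $g=v$ has a smooth solution, and for all large $m$ there is $\psi_m\in W^m_{B_m}$ with*
$$B_m\le Cm^{4/3},\qquad\|\psi_m-\nabla v\|_\infty+\|F(\nabla\psi_m)\|_\infty\le Cm^{-2/3}.$$
*In particular $B_mL(v,\psi_m)=O(1)$.*

In (b) the two networks may have the same width. The wrong pair has loss $O(m^{-4/3})$ on every sample, which is below the $O(m^{-1})$ that (2.1) guarantees for the true solution.

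## 3. Consistency analysis for elliptic problems

Fix an elliptic equation $\Sigma$ and a residual $F$. For $S\in\Sigma$ write $A_S=DF(S)$ and $Q_S=D^2F(S)$. Ellipticity says that no matrix $\xi\otimes\xi\neq0$ is tangent to $\{F=0\}$ at $S$. A flux can also oscillate in the directions $a\otimes\xi$, and these are tangent whenever $a\cdot A_S\xi=0$.

For such a pair with $|\xi|=1$, put
$$G(\tau,s)=F(S+\tau\,a\otimes\xi+s\,\xi\otimes\xi).$$
At the origin $G=G_\tau=0$ and $G_s>0$. Hence $G(0,s)$ has the sign of $s$ for small $s$. The zeros of $G$ near the origin form a smooth graph $s=h(\tau)$ with
$$h(0)=h'(0)=0,\qquad h''(0)=-\frac{Q_S[a\otimes\xi,a\otimes\xi]}{\xi\cdot A_S\xi}. \tag{3.1}$$

### 3.1. Lipschitz fluxes

**Lemma 3.1.** *Suppose that $a\cdot A_S\xi=0$, $|\xi|=1$ and $Q_S[a\otimes\xi,a\otimes\xi]\ne0$. There are $M\in\mathbb S$ arbitrarily close to $S$ with $F(M)\neq0$, and smooth periodic maps $p:\mathbb R\to\mathbb R^d$, such that*
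$$\psi_k(x)=Mx+k^{-1}p(k\,\xi\cdot x)$$
*satisfies $F(\nabla\psi_k)\equiv0$ for every $k>0$. In particular $M$ is Lipschitz-spurious.*

*Proof.* Let $\mu$ be the mean of $h(\varepsilon\cos y)$ over a period. By (3.1), $\mu$ is small and nonzero for small $\varepsilon>0$. So $M=S+\mu\,\xi\otimes\xi$ satisfies $F(M)=G(0,\mu)\neq0$. Let $p$ be a primitive of the mean-zero function
$$\varepsilon(\cos y)\,a+\big(h(\varepsilon\cos y)-\mu\big)\xi.$$
With $y=k\xi\cdot x$ we get $F(\nabla\psi_k)=G(\varepsilon\cos y,h(\varepsilon\cos y))=0$. ∎

It remains to understand the residuals to which Lemma 3.1 never applies, namely those with
$$Q_S[a\otimes\xi,a\otimes\xi]=0\quad\text{whenever }S\in\Sigma\text{ and }a\cdot A_S\xi=0. \tag{3.2}$$

**Lemma 3.2.** *A polynomial that vanishes on the real zero set of a real indefinite quadratic form $q$ is divisible by $q$.*

*Proof.* In suitable coordinates $q=z_1^2-q'(z')$, with $q'>0$ on a nonempty open set. Division by $q$ leaves a remainder $r_1(z')z_1+r_0(z')$. On that open set the remainder vanishes at both points $z_1=\pm\sqrt{q'(z')}$, so $r_0=r_1=0$. ∎

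The form $(a,\xi)\mapsto a\cdot A_S\xi$ is indefinite on $\mathbb R^{2d}$. Thus (3.2), and a comparison of degrees in $a$ and $\xi$, give a matrix $K_S$ with
$$Q_S[a\otimes\xi,a\otimes\xi]=(a\cdot A_S\xi)(a\cdot K_S\xi)\qquad\text{for all }a,\xi. \tag{3.3}$$
The matrix $K_S$ is continuous in $S$, because multiplication by the polynomial $a\cdot A_S\xi$ is injective and depends continuously on $S$. The identity extends to complex vectors, and taking $a=\xi$ verifies the hypothesis of the next lemma.

**Lemma 3.3.** *Suppose that $Q_S[\xi\otimes\xi,\xi\otimes\xi]=0$ for all $S\in\Sigma$ and all $\xi\in\mathbb C^d$ with $\xi^{\mathsf T} A_S\xi=0$. Then some $P\in\mathcal M$ is a residual for $\Sigma$. The same conclusion holds for every elliptic equation of Monge–Ampère type.*

Appendix A gives a proof in our smooth, global setting.

### 3.2. Unrestricted fluxes

We first show that, in the absence of Lipschitz-spurious matrices, the zero set of $F$ contains whole lines. This gives information about $F$ far from $\mathbb S$.

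**Lemma 3.4.** *Suppose that Lipschitz-spurious matrices do not accumulate at $S\in\Sigma$. Then*
$$F(S+\tau\,a\otimes\xi)=0\quad\text{for all }\tau\in\mathbb R,\text{ whenever }a\cdot A_S\xi=0. \tag{3.4}$$

*Proof.* We may assume $|\xi|=1$. Suppose that $G(\tau_1,s_1)=0$ with $\tau_1s_1\ne0$. For small $\varepsilon>0$, the segment joining this zero to the zero $(-\varepsilon\tau_1,h(-\varepsilon\tau_1))$ crosses the axis $\tau=0$ at height
$$\mu=\frac{\varepsilon s_1+h(-\varepsilon\tau_1)}{1+\varepsilon}=\varepsilon s_1+O(\varepsilon^2).$$
So $M=S+\mu\,\xi\otimes\xi$ has $F(M)\ne0$, and $F(M+t_\pm b\otimes\xi)=0$ for some vector $b$ and numbers $t_-<0<t_+$.

Take a periodic mean-zero step function with values $t_\pm$. Mollify it so that it changes only on a fraction $\delta$ of each period, and let $\Theta$ be a periodic primitive of the result. The fields $\psi=Mx+k^{-1}\Theta(k\xi\cdot x)b$ have uniformly bounded gradients and tend to $Mx$ as $k\to\infty$. Moreover $\limsup_k\|F(\nabla\psi)\|_{L^2}^2\le C\delta$. Hence $M$ is Lipschitz-spurious, and letting $\varepsilon\to0$ contradicts the hypothesis.

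Therefore $G$ has no zero in any of the four open quadrants. Its sign in each quadrant is determined by the sign of $G(0,s)$ for small $s$. It is positive in the upper quadrants and negative in the lower ones, so $G(\tau,0)=0$ by continuity. ∎

The lines in (3.4) allow the flux to change very quickly at no cost in the residual. This produces a second kind of spurious limit.

**Lemma 3.5.** *Suppose that $\Sigma$ is not linear and that (3.4) holds at every $S\in\Sigma$. Then spurious matrices accumulate at a point of $\Sigma$.*

*Proof.* Condition (3.4) implies (3.2) and (3.3). By Lemma 3.3, $\Sigma$ has a residual $P\in\mathcal M$, which need not equal $F$.

*Step 1: $\Sigma$ contains a branch of a hyperbola.* If the Hessian of $P|_{\mathbb S}$ vanished at every point of $\Sigma$, its gradient would be constant along $\Sigma$. Then $\Sigma$ would be open and closed in a hyperplane, and hence linear. Since the matrices $\xi\otimes\xi$ span $\mathbb S$, there are therefore $S_0\in\Sigma$ and $\zeta,\xi\in\mathbb R^d$ with
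$$\kappa:=D^2P(S_0)[\zeta\otimes\zeta,\xi\otimes\xi]\ne0.$$
Every minor is affine on $M+\mathbb R^d\otimes\xi$ and on $M+\xi\otimes\mathbb R^d$, for every $M$. So $\kappa$ is unchanged if we add a multiple of $\xi$ to $\zeta$. We use this freedom to arrange $\zeta\cdot A_{S_0}\xi=0$.

By the same property of minors and by ellipticity,
$$P(S_0+t\,\zeta\otimes\zeta+s\,\xi\otimes\xi)=\alpha t+\beta s+\kappa ts,\qquad\alpha,\beta>0.$$
On the interval $\mathcal I=\{t:\beta+\kappa t>0\}$ put
$$s(t)=-\frac{\alpha t}{\beta+\kappa t},\qquad S(t)=S_0+t\,\zeta\otimes\zeta+s(t)\,\xi\otimes\xi.$$
The set of $t\in\mathcal I$ with $S(t)\in\Sigma$ contains $0$ and is closed in $\mathcal I$. It is also open, because $P(S(t))=0$ and $P$ is a residual. Thus $S(t)\in\Sigma$ for all $t\in\mathcal I$.

*Step 2: $\zeta\otimes\xi$ stays tangent along the branch.* Polarize (3.3) on the subspaces $\zeta\otimes\mathbb R^d$ and $\mathbb R^d\otimes\xi$, both of which contain $\zeta\otimes\xi$. For $X=\zeta\otimes\zeta$ and for $X=\xi\otimes\xi$ we obtain
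$$2Q_S[X,\zeta\otimes\xi]=(A_S:X)(\zeta\cdot K_S\xi)+(K_S:X)(\zeta\cdot A_S\xi).$$
By linearity this holds for $X=S'(t)$. Also $A_{S(t)}:S'(t)=0$, since $F(S(t))=0$. So $z(t)=\zeta\cdot A_{S(t)}\xi$ solves
$$2z'=(K_{S(t)}:S'(t))\,z,\qquad z(0)=0.$$
Hence $z\equiv0$, and (3.4) gives
$$F\big(S(t)+\tau\,\zeta\otimes\xi\big)=0\qquad\text{for all }t\in\mathcal I,\ \tau\in\mathbb R. \tag{3.5}$$

*Step 3: the fluxes.* Let $t_*=-\beta/\kappa$. For $0\le\theta<1$ we have $\theta t_*\in\mathcal I$ and
$$s(\theta t_*)=\frac\alpha\kappa\,\frac\theta{1-\theta}.$$
Let $\mu\ne0$ be small and of the sign of $\kappa$. Then $M=S_0+\mu\,\xi\otimes\xi$ has $F(M)\ne0$.

Given $\delta>0$, choose a smooth periodic $\eta:\mathbb R\to[0,1]$ that equals $1$ on some interval and vanishes outside a fraction $\delta$ of each period. The mean of $s(\theta t_*\eta)$ is continuous in $\theta$, vanishes at $\theta=0$, and tends to $(\operatorname{sign}\kappa)\infty$ as $\theta\to1$. Choose $\theta$ so that this mean equals $\mu$.

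Put $T=\theta t_*\eta$, let $H$ be a periodic primitive of $s(T)-\mu$, and define
$$\psi(x)=Mx+T(k\xi\cdot x)(\zeta\cdot x)\,\zeta+k^{-1}H(k\xi\cdot x)\,\xi.$$
Then
$$\nabla\psi=S\big(T(k\xi\cdot x)\big)+kT'(k\xi\cdot x)(\zeta\cdot x)\,\zeta\otimes\xi,$$
so $F(\nabla\psi)\equiv0$ by (3.5). Since $|T|\le|t_*|\eta$, we have $\limsup_k\|\psi-Mx\|_{L^2}^2\le C\delta$, with $C$ independent of $\delta$. Thus $M$ is spurious, and $M\to S_0$ as $\mu\to0$. ∎

### 3.3. Proof of Theorem 2.3

If $\Sigma$ is linear, take an affine residual. Then $\psi_j\to\nabla v$ in $L^2$ implies $F(\nabla\psi_j)\to F(D^2v)$ in distributions, which gives consistency.

If $\Sigma$ is of Monge–Ampère type, take the residual $P$ from Lemma 3.3. A sequence satisfying (2.2) with bounded gradients converges weakly-$*$ in $W^{1,\infty}$. Minors of the gradient then converge weakly-$*$ in $L^\infty$ [2, 19], so $P(D^2v)=0$.

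Conversely, let $F$ be any residual. If $\Sigma$ is not of Monge–Ampère type, then (3.2) fails, by (3.3) and Lemma 3.3. Lemma 3.1 then gives Lipschitz-spurious matrices accumulating at a point of $\Sigma$.

Finally, let $\Sigma$ be nonlinear. If Lipschitz-spurious matrices accumulate at a point of $\Sigma$, we are done. Otherwise Lemma 3.4 gives (3.4) on all of $\Sigma$, and Lemma 3.5 applies. ∎

## 4. Error analysis for two-layer networks

### 4.1. Minimizers when the flux network is large

We first check that the boundary data produced by Theorem 2.3 admit smooth solutions.

**Lemma 4.1.** *Let $S\in\Sigma$. For $M\in\mathbb S$ close to $S$, there is $u\in C^\infty(\overline\Omega)$ with $D^2u\in\Sigma$ and $u=v_M$ on $\partial\Omega$.*

*Proof.* Consider the map $(w,M)\mapsto F(M+D^2w)\in C^{0,1/2}(\overline\Omega)$, where $w\in C^{2,1/2}(\overline\Omega)$ vanishes on $\partial\Omega$. Its derivative in $w$ at $(0,S)$ is $A_S:D^2$, which is an isomorphism [10, Theorem 6.14]. The implicit function theorem gives a small zero $w$. Put $u=v_M+w$. Its Hessian is near $S$, and so lies in $\Sigma$. Schauder theory gives smoothness up to the boundary. ∎

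**Lemma 4.2.** *Let $d\ge3$, and let $\Omega$ be strictly convex and not an ellipsoid. A network that vanishes on $\partial\Omega$ vanishes in $\Omega$.*

*Proof.* By homogeneity and the identity $\sigma(-z)=z^2-\sigma(z)$, the network equals $q+\sum_{i=1}^Nc_i\sigma(\ell_i)$ on $\overline\Omega$. Here $q$ is a polynomial of degree at most two, $c_i\ne0$, and the hyperplanes $H_i=\{\ell_i=0\}$ are distinct and meet $\Omega$.

Suppose $N\ge1$. Take a point of $H_1\cap\Omega$ lying on no other $H_i$, and a two-dimensional plane $\Pi\subset H_1$ through it. The set $\Pi\cap\partial\Omega$ is infinite. By strict convexity, each $H_i$ with $i\ge2$ contains at most two of its points. So some $x\in H_1\cap\partial\Omega$ lies on no other $H_i$.

Since $H_1$ meets the convex set $\Omega$, it is transversal to $\partial\Omega$ at $x$. Along a smooth boundary curve crossing $H_1$ transversally at $x$, the second derivative of the network has a nonzero jump. This is impossible, so $N=0$.

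Suppose now that $q\not\equiv0$. Then $q$ has no zero in $\Omega$, since otherwise it would have three zeros on every line through that point. After a change of sign, $q$ has a positive maximum at some $x_0\in\Omega$, and $q=q(x_0)-(x-x_0)\cdot K(x-x_0)$. As $q$ vanishes where each ray from $x_0$ meets $\partial\Omega$, the matrix $K$ is positive definite and $\Omega$ is an ellipsoid. This is a contradiction. ∎

**Lemma 4.3.** *Let $\Omega$ be as in Lemma 4.2, let $v\in V^m_R$, and take $g=v$. If $\inf_{\psi\in C^1(\overline\Omega)}L(v,\psi)=0$, then (2.3) holds. This remains true if $F(\nabla\psi)-f$ in the loss is replaced by any continuous function of $(x,\psi,\nabla\psi)$.*

*Proof.* By density of networks, $\varepsilon(m',B):=\min_{\psi\in W^{m'}_B}L(v,\psi)$ tends to $0$ as $m',B\to\infty$. For fixed $m',B$, the integrands of the loss form compact families of continuous functions. Hence $\sup|L-L_n|\to0$ almost surely, where the supremum is over $V^m_R\times W_B^{m'}$. Every minimizer satisfies
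$$\lambda_2\|\hat\phi-v\|^2_{L^2(\partial\Omega)}\le L(\hat\phi,\hat\psi)\le\varepsilon(m',B)+2\sup|L-L_n|.$$
By Lemma 4.2, the trace map into $L^2(\partial\Omega)$ is injective on the compact set $V^m_R\subset C^1(\overline\Omega)$. Its inverse is therefore continuous, and (2.3) follows. ∎

### 4.2. Stability under a bound on the coefficients

Let $\rho_\delta$ be a radial mollifier supported in the ball of radius $\delta\le1$, and write $w_\delta=\rho_\delta*w$. Networks are defined on all of $\mathbb R^d$, so no extension is needed.

**Lemma 4.4.** *Every $w\in V_B$ satisfies $\|w\|_{C^{1,1}(\overline\Omega)}+\|D^2w\|_{BV(\Omega)}\le CB$ and*
$$\|\nabla(w-w_\delta)\|_{L^1}\le CB\delta^2,\qquad\|w-w_\delta\|_{H^1}\le CB\delta^{3/2},\qquad\|w_\delta\|_{H^3}\le CB\delta^{-1/2}.$$

*Proof.* It suffices to treat one neuron. Its Hessian is bounded and is constant on each side of a hyperplane. This gives the first bound and $|w-w_\delta|\le C\delta^2$. Both $\nabla(w-w_\delta)$ and $D^3w_\delta$ vanish outside the $\delta$-neighbourhood of the hyperplane, which meets $\Omega$ in volume at most $C\delta$. Inside it they are bounded by $C\delta$ and $C/\delta$, respectively. ∎

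**Lemma 4.5.** *Let $F$ be continuous, $\phi_j\in V_R$, $\psi_j\in W_{B_j}$, $B_j\ge1$ and $B_jL(\phi_j,\psi_j)\to0$. Then a subsequence of $\phi_j$ converges in $C^1(\overline\Omega)$ and $H^2(\Omega)$ to a $C^{1,1}$ function that solves (1.1) almost everywhere.*

*Proof.* By Lemma 4.4 and $BV$ compactness, a subsequence converges in these norms to some $v\in C^{1,1}(\overline\Omega)$. The boundary term gives $v=g$ on $\partial\Omega$.

Choose positive numbers $L_j\ge L(\phi_j,\psi_j)$ with $B_jL_j\to0$. On $\Omega'\Subset\Omega$, for small $\delta$, write
$$\nabla\psi_j-D^2v=\nabla(\psi_j-\rho_\delta*\psi_j)+\nabla\big(\rho_\delta*(\psi_j-\nabla\phi_j)\big)+(\rho_\delta*D^2\phi_j-D^2v).$$
The first two terms have $L^1(\Omega')$ norm at most $C(B_j\delta^2+L_j^{1/2}/\delta)$. For $\delta^3=L_j^{1/2}/B_j$ this is $2C(B_jL_j)^{1/3}$, which tends to zero. The third term also tends to zero, because $\delta\to0$.

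So $\nabla\psi_j\to D^2v$ in $L^1_{\rm loc}$, and almost everywhere along a further subsequence. Since $F(\nabla\psi_j)\to f$ in $L^2$, we get $F(D^2v)=f$. ∎

If $F$ and $u$ are as in Theorem 2.5, the limit $v$ equals $u$. Indeed, $v-u$ vanishes on $\partial\Omega$ and solves $\bar A(x):D^2(v-u)=0$, where
$$\bar A=\int_0^1DF\big(D^2u+tD^2(v-u)\big)\,dt.$$
The Hessians are bounded, so $\bar A$ is bounded and uniformly elliptic. Aleksandrov's maximum principle [10, Theorem 9.1] gives $v=u$. We now make this stability quantitative.

**Lemma 4.6.** *Under the assumptions of Theorem 2.5, all $\phi\in V_R$ and $\psi\in W_B$ satisfy*
$$\|\phi-u\|_{H^1}^2+\|\psi-\nabla u\|_{H^1}^2\le C\,L(\phi,\psi)^{1/2}.$$

*Proof.* Put $e=\phi-u$, $\chi=\psi-\nabla u$ and $\ell=L(\phi,\psi)^{1/2}$. The classes are bounded in $C^{1,1}$, so we may assume that $\ell$ is small. By Lemma 4.5 and uniqueness, $\chi\to0$ in $L^2$ along any sequence with $\ell\to0$. The Arzelà–Ascoli theorem then gives
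$$\|\nabla\chi\|_\infty\to0\quad\text{as }\ell\to0,\text{ uniformly over }V_R\times W_B. \tag{4.1}$$

*Step 1: replace $\chi$ by a gradient.* For a vector field $X$, let $\mathcal NX$ be the mean-zero function whose gradient is the $L^2$ projection of $X$ onto gradients. By regularity for the Neumann problem, $\mathcal N:H^k\to H^{k+1}$ is bounded for integers $k\ge0$.

Let $w=\mathcal N\chi+\bar e$, where $\bar e$ is the mean of $e$. Then $w-e=\mathcal N(\psi-\nabla\phi)$, so
$$\|w-e\|_{H^1}+\|\chi-\nabla w\|_{L^2}+\|w\|_{L^2(\partial\Omega)}\le C\ell. \tag{4.2}$$
Since $\chi-\nabla w$ is bounded in $H^2$, interpolation gives
$$\|\chi-\nabla w\|_{H^1}\le C\ell^{1/2}. \tag{4.3}$$

*Step 2: the boundary values.* Write $w=w_1+w_2$ with $w_1=\mathcal N(\psi-\psi_\delta)$ and $w_2=\mathcal N(\psi_\delta-\nabla u)+\bar e$. Lemma 4.4, the inclusion $u\in H^4$ and the trace theorem give
$$\|w_1\|_{H^{3/2}(\partial\Omega)}\le C\delta^{3/2},\qquad\|w_2\|_{H^{7/2}(\partial\Omega)}\le C\delta^{-1/2}.$$
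Expand in eigenfunctions of $(1-\Delta_{\partial\Omega})^{1/2}$ and split at the eigenvalue $1/\delta$. Use (4.2) for the low part and the last two bounds for the high part:
$$\|w\|_{H^{3/2}(\partial\Omega)}\le C\big(\delta^{-3/2}\ell+\delta^{3/2}+\delta^2\delta^{-1/2}\big).$$
Taking $\delta=\ell^{1/3}$, or $\delta\to0$ if $\ell=0$, yields $\|w\|_{H^{3/2}(\partial\Omega)}\le C\ell^{1/2}$.

*Step 3: linearization.* The matrix $A(x)=DF(D^2u(x))$ is continuous and uniformly elliptic on $\overline\Omega$, and
$$F(\nabla\psi)-f=A:\nabla\chi+O(|\nabla\chi|^2).$$
The $H^2$ estimate for the linear Dirichlet problem [10, Lemma 9.17], together with (4.3) and Step 2, gives
$$\|w\|_{H^2}\le C\big(\|A:D^2w\|_{L^2}+\|w\|_{H^{3/2}(\partial\Omega)}\big)\le C\ell^{1/2}+C\|\nabla\chi\|_\infty\|\chi\|_{H^1}.$$
By (4.3), $\|\chi\|_{H^1}$ obeys the same bound. By (4.1) the last term can be absorbed, so $\|\chi\|_{H^1}+\|w\|_{H^2}\le C\ell^{1/2}$. The bound for $e$ follows from (4.2). ∎

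### 4.3. Quadrature error

**Lemma 4.7.** *Under the assumptions of Theorem 2.5, $\mathbb E\sup_{V_R\times W_B}|L-L_n|\le Cn^{-1/2}$.*

*Proof.* The integrands are bounded, uniformly Lipschitz functions of $(\phi,\nabla\phi,\psi,\nabla\psi)(x)$ on the bounded range of this vector. Symmetrization and the vector contraction inequality [17] bound the left side by $Cn^{-1/2}$ plus a constant times the sum of the Rademacher complexities of the coordinate classes.

Each coordinate lies in a fixed multiple of the absolutely convex hull of the functions $1$, $\sigma(\omega\cdot x+b)$ and $\sigma'(\omega\cdot x+b)$, with $|\omega|,|b|\le1$. These have complexity $O(n^{-1/2})$ by scalar contraction, as in [15, Section 4.2]. ∎

### 4.4. Proof of the main theorems

*Proof of Theorem 2.4.* By Theorem 2.3, choose a spurious $M$ so close to a point of $\Sigma$ that Lemma 4.1 provides $u$. Apply Lemma 4.3 to $v=v_M$. ∎

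*Proof of Theorem 2.5.* The function $F$ is Lipschitz on bounded sets. So (2.1) and the trace theorem give $\min L\le C/m$ on $V^m_R\times W^m_B$. By Lemma 4.7,
$$\mathbb EL(\hat\phi,\hat\psi)\le\min L+2\,\mathbb E\sup|L-L_n|\le C(m^{-1}+n^{-1/2}).$$
Lemma 4.6 and Jensen's inequality finish the proof. ∎

*Proof of Theorem 2.6.* Part (a) follows by applying Lemma 4.5, and the uniqueness proved after it, to every subsequence.

For (b), condition (3.2) fails. Take $M,\xi,p$ from Lemma 3.1, with $M$ close enough to $S$ for Lemma 4.1, and put $v=v_M$. Choose $r$ with $|\xi\cdot x|\le r$ on $\Omega$. The profile $\gamma(z)=p(kz)/k$ satisfies $|\gamma''|\le Ck$ and $|\gamma'''|\le Ck^2$.

Let $\gamma_N'$ be the piecewise linear interpolant of $\gamma'$ at equally spaced points $-r=z_0<\dots<z_N=r$, and set $\gamma_N(-r)=\gamma(-r)$. Then $\|\gamma_N-\gamma\|_{C^1[-r,r]}\le Ck^2/N^2$, and
$$\gamma_N(z)=\gamma(-r)+\gamma'(-r)(z+r)+\sum_{i=0}^{N-1}c_i\,\sigma(z-z_i),$$
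with $|c_0|\le Ck$ and $|c_i|\le Ck^2/N$ for $i\ge1$.

An affine function needs at most four neurons. After rescaling the inner weights, $\psi=Mx+\gamma_N(\xi\cdot x)$ therefore lies in $W^{N+4}_{Ck^2}$ for $k\ge1$. The exact wave has zero residual and bounded gradient, so for $k\le N$,
$$\|\psi-\nabla v\|_\infty+\|F(\nabla\psi)\|_\infty\le C\big(k^{-1}+k^2N^{-2}\big).$$
Take $N=m-4$ and $k=N^{2/3}$. ∎

### 4.5. Comparison with DGM

In Theorem 2.4, suppose that $F$ is elliptic on all of $\mathbb S$, and fix $R\ge C_\Omega\|u\|_{\mathcal B^4}$. By (2.1) and $BV$ compactness, $V^m_R$ contains networks that converge to $u$ in $H^2$ with bounded Hessians. So the minimum over $V_R^m$ of the expected DGM loss
$$\|F(D^2\phi)\|_{L^2(\Omega)}^2+\lambda\|\phi-g\|^2_{L^2(\partial\Omega)}$$
tends to zero. By compactness and uniqueness, its minimizers converge to $u$.

Thus, with the same data and the same networks for $\phi$, DGM converges to $u$ while the mixed method can converge to $v$. For a linear equation with an affine residual, consistency excludes this behaviour for flux networks of any size.

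## 5. Quasilinear and semilinear equations

We close with two families in which the nonlinearity involves the gradient.

### 5.1. Quasilinear equations

Let $a\in C^\infty(\mathbb R^d;\mathbb M)$ satisfy $\xi\cdot a(p)\xi>0$ for $\xi\ne0$. The mixed residual of $a(\nabla u):D^2u=0$ is $a(\psi):\nabla\psi$.

**Theorem 5.1.** *For $d\ge3$ the following are equivalent.*

*(i) Whenever $v\in C^2(\overline\Omega)$ and uniformly bounded fields $\psi_j\in C^1(\overline\Omega;\mathbb R^d)$ satisfy $\psi_j\to\nabla v$ and $a(\psi_j):\nabla\psi_j\to0$ in $L^2$, we have $a(\nabla v):D^2v=0$.*

*(ii) There are smooth maps $\mu:\mathbb R^d\to(0,\infty)$ and $b:\mathbb R^d\to\mathbb R^d$ with $a(\psi):\nabla\psi=\mu(\psi)\operatorname{div}b(\psi)$ for all $\psi$.*

*If (ii) fails, then (i) fails for a quadratic polynomial $v$.*

*Proof.* Under (ii), $\operatorname{div}b(\psi_j)\to0$ and $b(\psi_j)\to b(\nabla v)$ in $L^2$. This gives (i).

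For the converse, consider the pointwise independent one-forms $\omega_j=\sum_ia_{ij}(p)\,dp_i$, and put $\omega_\xi=\sum_j\xi_j\omega_j$. The residual of $\psi=\gamma(\xi\cdot x)$ is $\omega_\xi(\gamma')$.

Suppose that $\omega_\xi\wedge d\omega_\xi\ne0$ at some point $p_0$. Then $\ker\omega_\xi$ is bracket generating near $p_0$. By the Chow–Rashevskii theorem [18], any two points of a small ball near $p_0$ are joined inside that ball by a piecewise smooth curve with $\omega_\xi(\gamma')=0$.

Choose $r$ with $|\xi\cdot x|\le r$ on $\Omega$, and a small $\varepsilon>0$. Subdivide the segment $z\mapsto p_0+\varepsilon z\xi$, $|z|\le r$, and join consecutive points by such curves, reparametrized to be smooth at all junctions. We obtain fields with zero residual that converge uniformly to $\nabla v$, where
$$v=p_0\cdot x+\tfrac\varepsilon2(\xi\cdot x)^2.$$
Since $a(\nabla v):D^2v>0$, (i) fails.

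It remains to derive (ii) when $\omega_\xi\wedge d\omega_\xi\equiv0$ for all $\xi$. Let $X_i$ be the frame dual to $\omega_j$, and put $X_y=\sum y_iX_i$. At a fixed point define the skew bilinear map $\beta(y,z)=(d\omega_j(X_y,X_z))_j$. If $\xi$ is orthogonal to $y$ and $z$, then $X_y,X_z\in\ker\omega_\xi$, so $\xi\cdot\beta(y,z)=0$. Hence $\beta(y,z)\in\operatorname{span}(y,z)$.

For $i\ne k$ write $\beta(e_i,e_k)=\theta_{ik}e_k-\theta_{ki}e_i$. Testing with $(e_i,e_k+e_l)$ shows that $\theta_{ik}=\theta_i$ does not depend on $k$. Thus $d\omega_j=\theta\wedge\omega_j$ with $\theta=\sum\theta_i\omega_i$. Differentiating gives $d\theta\wedge\omega_j=0$ for all $j$, and so $d\theta=0$ because $d\ge3$.

Write $\theta=d\log\mu$. Each $\omega_j/\mu$ is closed, hence equal to some $db_j$. This is (ii). ∎

### 5.2. Semilinear equations

For $-\Delta u+|\nabla u|^q=f$ with $f\in C(\overline\Omega)$, the mixed residual is
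$$\mathcal R(\psi)=-\operatorname{div}\psi+|\psi|^q-f.$$
Call $v\in C^2(\overline\Omega)$ *attainable* if $\psi_j\to\nabla v$ and $\mathcal R(\psi_j)\to0$ in $L^2$ for some $\psi_j\in C^1(\overline\Omega;\mathbb R^d)$.

**Theorem 5.2.** *If $1\le q\le2$, every attainable $v$ solves the equation. If $q>2$, every $v\in C^2(\overline\Omega)$ with $-\Delta v+|\nabla v|^q\le f$ is attainable.*

*Proof.* If $q\le2$, then $|\psi_j|^q\to|\nabla v|^q$ in $L^1$, and we pass to the limit in distributions.

Let $q>2$ and $\varepsilon>0$. Choose $w\in C^\infty(\overline\Omega)$ with $|w|^q$ uniformly within $\varepsilon$ of $f+\Delta v-|\nabla v|^q$. Let $\alpha$ be smooth and $1$-periodic, supported on a fraction $\delta$ of each period, with $\int_0^1|\alpha|^q=1$. Hölder's inequality gives $\int_0^1|\alpha|^t\le\delta^{1-t/q}$ for $0<t<q$. Put
$$G(x,y)=|\nabla v(x)+w(x)\alpha(y)e_2|^q-\alpha(y)\,\partial_2w(x),\qquad\bar G(x)=\int_0^1G(x,y)\,dy.$$
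The inequality
$$\big||a+b|^q-|a|^q-|b|^q\big|\le C\big(|a|^{q-1}|b|+|a||b|^{q-1}\big)$$
shows that $\bar G\to|\nabla v|^q+|w|^q$ uniformly as $\delta\to0$.

The function $H(x,y)=\int_0^y(G(x,t)-\bar G(x))\,dt$ is $C^1$ and periodic in $y$. Define
$$\psi=\nabla v+w\,\alpha(kx_1)\,e_2+k^{-1}H(x,kx_1)\,e_1.$$
Direct differentiation gives $\mathcal R(\psi)=-\Delta v+\bar G-f+O(1/k)$. Also $\limsup_k\|\psi-\nabla v\|_{L^2}^2\le C\delta^{1-2/q}$. Let $k\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. ∎

Lemma 4.3 applies to both families. For example, take $q>2$, a constant $f>0$ and $g=0$, on a domain as in Theorem 2.4. Then the global minimizers converge in the sense of (2.3) to the zero function, which is not a solution.

## References

1. M. Bai, K. Gai and S. Lu, *A mixed residual method for biharmonic equations in spectral Barron spaces*, arXiv:2607.23080.
2. J. M. Ball, *Convexity conditions and existence theorems in nonlinear elasticity*, Arch. Ration. Mech. Anal. 63 (1977).
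3. F. M. Bersetche and J. P. Borthagaray, *A deep first-order system least squares method for solving elliptic PDEs*, arXiv:2204.07227.
4. G. Boillat, *Sur l'équation générale de Monge–Ampère à plusieurs variables*, C. R. Acad. Sci. Paris Sér. I 313 (1991).
5. Y. Brenier and W. Gangbo, *$L^p$ approximation of maps by diffeomorphisms*, Calc. Var. Partial Differential Equations 16 (2003).
6. Z. Cai, J. Chen, M. Liu and X. Liu, *Deep least-squares methods: an unsupervised learning-based numerical method for solving elliptic PDEs*, J. Comput. Phys. 420 (2020).
7. P. Cortés Castillo, W. Dahmen and J. Gopalakrishnan, *Global error estimators for parametric monotone nonlinearities and neural approximations*, arXiv:2610.05767.
8. C. Esteve-Yagüe, R. Tsai and S. Osher, *When does least-squares residual minimization solve a differential equation?*, arXiv:2609.35716.
9. D. Gallistl and E. Süli, *Mixed finite element approximation of the Hamilton–Jacobi–Bellman equation with Cordes coefficients*, SIAM J. Numer. Anal. 57 (2019).
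10. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
11. K. Gu, P. Fang, Z. Sun and R. Du, *Error analysis of mixed residual methods for elliptic equations*, arXiv:2305.06193.
12. J. Gutt, G. Manno and G. Moreno, *Completely exceptional 2nd order PDEs via conformal geometry and BGG resolution*, arXiv:1604.08361.
13. J. M. Klusowski and A. R. Barron, *Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls*, IEEE Trans. Inform. Theory 64 (2018).
14. O. Lakkis and A. Mousavi, *A least-squares Galerkin approach to gradient and Hessian recovery for nondivergence-form elliptic equations*, arXiv:1909.00491.
15. L. Li, X.-C. Tai, J. Yang and Q. Zhu, *Priori error estimate of deep mixed residual method for elliptic PDEs*, arXiv:2206.07474.
16. L. Lyu, Z. Zhang, M. Chen and J. Chen, *MIM: a deep mixed residual method for solving high-order partial differential equations*, J. Comput. Phys. 452 (2022).
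17. A. Maurer, *A vector-contraction inequality for Rademacher complexities*, Algorithmic Learning Theory, 2016.
18. R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*, AMS, 2002.
19. S. Müller, *Variational models for microstructure and phase transitions*, Lecture Notes in Math. 1713, Springer, 1999.
20. J. A. A. Opschoor, P. C. Petersen and C. Schwab, *First order system least squares neural networks*, arXiv:2409.20264.
21. M. Raissi, P. Perdikaris and G. E. Karniadakis, *Physics-informed neural networks*, J. Comput. Phys. 378 (2019).
22. J. Sirignano and K. Spiliopoulos, *DGM: a deep learning algorithm for solving partial differential equations*, J. Comput. Phys. 375 (2018).
23. C. Wang, S. Li, D. He and L. Wang, *Is $L^2$ physics-informed loss always suitable for training physics-informed neural network?*, NeurIPS, 2022.
24. H. Weyl, *The Classical Groups*, Princeton University Press, 1946.

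## Appendix A. Proof of Lemma 3.3

All functions here are restricted to $\mathbb S$, so we replace $A_S$ by its symmetric part. Let $\mathcal M_k$ be the span of the $k\times k$ minors on $\mathbb S$, with $\mathcal M_0$ the constants and $\mathcal M_{d+1}=0$.

We use the two fundamental theorems for the orthogonal group [24, Chapter II]:

- Every polynomial in $Y\in\mathbb R^{r\times d}$ that is invariant under $Y\mapsto OY$, $O\in O(r)$, is a polynomial in $Y^{\mathsf T}Y$.
- The ideal of polynomials on $\mathbb S$ that vanish on all such matrices $Y^{\mathsf T}Y$ is generated by the minors of order $r+1$.

**Step 1: an algebraic bound.** Let $A$ be positive definite and $T=\{X\in\mathbb S:A:X=0\}$. For $2\le k\le d+1$, let $\mathcal G_k$ be the space of symmetric $k$-linear forms on the complexification of $T$ that vanish whenever two arguments equal $\xi\otimes\xi$, with $\xi\in\mathbb C^d$ and $\xi^{\mathsf T}A\xi=0$. We claim that
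$$\dim_{\mathbb C}\mathcal G_k\le\dim\mathcal M_k. \tag{A.1}$$

A complex congruence $X\mapsto CXC^{\mathsf T}$ preserves the complex span of the minors of each order. We may therefore replace $A$ by $J=\operatorname{diag}(1,\dots,1,-1)$. Given $p\in\mathcal G_k$, extend $p(X,\dots,X)$ to a homogeneous polynomial $\tilde p$ of degree $k$ on $\mathbb S$.

Put $r=k-1$, and let $Y\in\mathbb R^{r\times d}$ satisfy $J:Y^{\mathsf T}Y=0$. The real symmetric matrix $YJY^{\mathsf T}$ has trace zero, so it is orthogonally similar to a matrix with zero diagonal. After replacing $Y$ by $OY$, every row $y_i$ thus satisfies $y_i\cdot Jy_i=0$.

Expand $\tilde p(Y^{\mathsf T}Y)=\tilde p(\sum_{i\le r}y_i\otimes y_i)$ multilinearly. Since $k>r$, each term has a repeated argument and vanishes. By Lemma 3.2, the polynomial $\tilde p(Y^{\mathsf T}Y)$ is divisible by $J:Y^{\mathsf T}Y$.

The quotient is $O(r)$-invariant, so it equals $b(Y^{\mathsf T}Y)$ with $b$ homogeneous of degree $k-1$. By the second fundamental theorem, $\tilde p(X)-(J:X)b(X)$ is a linear combination of $k\times k$ minors. Restricting to $T$ proves (A.1).

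**Step 2: a local equation.** Fix $S_0\in\Sigma$, and let $T$ be its tangent space. Parametrize $\Sigma$ near $S_0$ by $\Phi(X)=S_0+X+h(X)I$, $X\in T$, with $h(0)=0$ and $Dh(0)=0$.

For $\eta\in\mathbb C^d$ with $\eta^{\mathsf T}\eta=0$, put $\xi=A_{\Phi(X)}^{-1/2}\eta$. The matrix $\xi\otimes\xi$ lies in the complexified tangent space at $\Phi(X)$. So it equals $D\Phi(X)Z_\eta(X)$ for a smooth complex vector field $Z_\eta$.

Differentiating $F\circ\Phi=0$ twice gives
$$Q_{\Phi(X)}[\xi\otimes\xi,\xi\otimes\xi]+(\operatorname{tr}A_{\Phi(X)})\,D^2h[Z_\eta,Z_\eta]=0.$$
By hypothesis the first term vanishes, so $D^2h[Z_\eta,Z_\eta]=0$. Every $P\in\mathcal M$ is affine in rank-one directions. Hence $w=P\circ\Phi$ solves the linear system
$$D^2w(X)[Z_\eta(X),Z_\eta(X)]=0\qquad\text{for all such }\eta. \tag{A.2}$$

Differentiating (A.2) $k-2$ times expresses $D^kw[Z_\eta,Z_\eta,\cdot,\dots,\cdot]$ linearly in derivatives of $w$ of order below $k$. In particular, if all those derivatives vanish at $0$, then $D^kw(0)\in\mathcal G_k$.

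By (A.1), $\mathcal G_{d+1}=0$. So finitely many of the relations with $k=d+1$ determine $D^{d+1}w$ from the lower derivatives at $0$, and by continuity on a small ball. On that ball,
$$|D^{d+1}w|\le C\sum_{j\le d}|D^jw|.$$
By Gronwall's inequality along rays, $w$ vanishes on the ball if its derivatives up to order $d$ vanish at $0$.

Filter the space of functions $P\circ\Phi$ on this ball by their order of vanishing at $0$. Its dimension is at most
$$1+\dim T+\sum_{k=2}^d\dim\mathcal G_k\le\sum_{k=0}^d\dim\mathcal M_k-1.$$
Hence some nonzero $P\in\bigoplus_k\mathcal M_k$ vanishes on $\Sigma$ near $S_0$.

**Step 3: nondegeneracy and globalization.** Let a nonzero $P\in\bigoplus_k\mathcal M_k$ vanish on $\Sigma$ near a point $S$. The lowest nonzero homogeneous part of $X\mapsto P(S+X)$ vanishes on the tangent hyperplane, so it equals $(A_S:X)U(X)$ for a polynomial $U$.

This product has degree at most one along every real direction $\xi\otimes\xi\neq0$. By ellipticity, $A_S:X$ has degree exactly one along it. So $U$ is constant along all these directions, and hence constant. Thus $DP(S)$ is a nonzero multiple of $A_S$.

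The map $P\mapsto DP(S)$ is therefore injective on the space of those $P$ that vanish on $\Sigma$ near $S$, and it takes values in a line. By Step 2 this space is exactly one-dimensional. It is locally constant in $S$, hence constant on the connected set $\Sigma$.

A generator $P$ vanishes on all of $\Sigma$, and $DP(S)=c(S)A_S$ with $c$ continuous and nowhere zero. So $P$ or $-P$, extended to $\mathbb M$ as a combination of minors, is a residual.

Finally, the nondegeneracy argument used only that the normal of $\Sigma$ is definite. It applies to any $P$ as in Definition 2.1, which proves the last assertion of the lemma. ∎
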